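# On the Optimality of the Accuracy Estimate for the Minimal Committee of a System of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider systems of $m=2k+n-1$ strict homogeneous linear inequalities in general position in $n$ variables whose consistent subsystems have at most $k+n-1+t$ members. Khachai's algorithm approximates the minimal committee of such a system with accuracy about $1+2t/(n-1)$. For fixed $\varepsilon>0$ and $C$, and throughout the range $n^\varepsilon\le t<k\le n^C$, we prove that this estimate is optimal among polynomial algorithms up to an error of $n^\varepsilon$ in the parameter $t$, unless NP = RP. In particular, the coefficient 2 cannot be lowered in this range if $(t+n)^2=o(tk)$. For any fixed odd numbers $3\le q<Q$, it is NP-hard, under deterministic reductions, to decide whether the minimal committee has $q$ or $Q$ elements when these are exactly Khachai's lower and upper bounds.

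## INTRODUCTION

A committee replaces the missing solution of an inconsistent system by several vectors that satisfy each constraint by majority vote. Khachai [1], building on Mazurov [2], gave a polynomial algorithm for constructing committees of linear inequalities. He estimated its accuracy through one parameter $t$, the distance of the system from being uniformly distributed in the sense of Gale [3]. The algorithm is exact for $t=0$, and its guarantee deteriorates linearly in $t$. We ask whether another algorithm can make better use of the same information.

The problem is known to be NP-hard [4]. Its affine version admits no constant-factor approximation unless P = NP, and remains NP-hard in fixed dimension (see [5, 6]). Khot and Saket [7] showed that, unless NP = RP, an intersection of two halfspaces cannot even be weakly learned by a function of a constant number of halfspaces. These results neither locate the approximation threshold nor control $t$. We determine the threshold as a function of $t$, for $t\ge n^\varepsilon$ and polynomially many inequalities.

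The hard systems are perturbations of Gale's system on the moment curve. In one case they stay nearly uniform. In the other, no consistent subsystem exceeds the permitted size, yet there is a committee whose elements attain that size almost fully on average.

Several ingredients come from earlier work. Close pairs of oppositely labelled points were used by Baum [8], and signed combinations of local assignments by Dinur, Kindler, Raz and Safra [9]. Linear consistency conditions on a halfspace appear in [7]. The bilinear form (6) below is that of Clauser, Horne, Shimony and Holt [10]. Iterating such low-degree Boolean functions is an idea of Nisan and Wigderson [11] and Ambainis [12].

## PROBLEM OF MINIMAL COMMITTEE

Write $\mathbb N_m=\{1,\dots,m\}$ and consider the system

$$(a_j,x)>0\qquad(j\in\mathbb N_m),\qquad a_j\in\mathbb Q^n,\quad m=2k+n-1. \tag{1}$$

We assume *general position*: any $n$ of the vectors $a_j$ are linearly independent. A sequence $(x^1,\dots,x^q)$ is a *committee* if each inequality holds for more than $q/2$ of its elements. The least possible $q$ is denoted by $q_{\min}$. The *excess* of (1) is the size of its largest consistent subsystem minus $(k+n-1)$. Systems of excess zero are the uniformly distributed ones.

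For real $s\ge0$, let $L(s)$ be the least odd integer not smaller than $m/(2s+n-1)$:

$$L(s)=2\left\lceil\frac{k-s}{2s+n-1}\right\rceil+1 .$$

**Theorem 1** [1, Theorem 6]. *A committee of system (1) with at most $L(0)$ elements can be found in polynomial time. If the excess is at most $t$, then $q_{\min}\ge L(t)$.*

The *accuracy* of this algorithm, that is, the size of its output divided by $q_{\min}$, is thus at most $L(0)/L(t)\approx1+2t/(n-1)$. Our main result is a converse.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $C\ge1$, and put $\delta=n^\varepsilon$. Let $k=k(n)$ and $t=t(n)$ be polynomial-time computable integer functions with $\delta\le t<k\le n^C$ for large $n$. There is a randomized polynomial reduction that maps a 3-CNF formula $\varphi$ to a system (1) with these parameters so that, with probability at least $2/3$:*

*(a) if $\varphi$ is satisfiable, the excess is at most $t$ and $q_{\min}\le L(t-\delta)$;*

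*(b) if $\varphi$ is unsatisfiable, the excess is at most $\delta$, and hence $q_{\min}\ge L(\delta)$.*

*Moreover, there is an absolute constant $c\in(0,1/5]$ such that, for $\delta=n^{1-3c}$ and $\delta\le t<k\le n^{1+c}$, the reduction can be made deterministic.*

Throughout, $\varphi$ is assumed to be sufficiently long.

## NEARLY UNIFORM SYSTEMS OF INEQUALITIES

Let $b_1,\dots,b_M,u\in\mathbb Z^d$. Call $w\in\mathbb R^d$ *active* if $(w,u)\ne0$. For odd $q$, a *$q$-covering* of $b_1,\dots,b_M$ is a sequence $w^1,\dots,w^q\in\{0,\dots,q\}^d$ such that $(w^i,u)=1$ for all $i$, and each $l$ has an index $i(l)\in\mathbb N_q$ with

$$\operatorname{sign}(w^i,b_l)=(-1)^i\operatorname{sign}(i-i(l))\qquad(i\in\mathbb N_q).$$

The point of this sign pattern is the identity

$$\sum_{i=1}^q(-1)^i\operatorname{sign}(i-i_0)=0\qquad(i_0\in\mathbb N_q). \tag{2}$$

Indeed, the sums of $(-1)^i$ over $i<i_0$ and over $i>i_0$ both equal $0$ for odd $i_0$, and both equal $-1$ for even $i_0$.

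**Theorem 3.** *Let $d+3\le n<m=2k+n-1$, let $q\le m$ be odd, and let $0\le m-2M\le q(n-d-2)$. From $b_1,\dots,b_M,u$ one can construct, in time polynomial in $m$ and their length, a system (1) in general position with the following properties.*

*(i) If every active vector is orthogonal to fewer than $K$ of the $b_l$, the excess is at most $K+d+1$.*

*(ii) If a $q$-covering exists, then $q_{\min}\le q$.*

**Proof.** Let $\beta\ge1$ bound the absolute values of the entries of $u$ and the $b_l$, and put $\Delta=d\cdot d!\,\beta^d$. By Cramer's rule, if one of these vectors lies in the span of some others, it is their linear combination with coefficients of total absolute value at most $\Delta$. Set

$$R=2(2\Delta+1)n^2m^{2n},\qquad T=2R^{mn}m^{3n^2}.$$

For $x\in\mathbb R^n$, let $w$ consist of its first $d$ coordinates and let $P(s)=\sum_{i=1}^nx_is^{i-1}$. With $l=\lceil j/2\rceil$ and $\sigma_j=(-1)^{j-1}$, define

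$$(a_j,x)=\begin{cases}\sigma_jR^lP(j)+T\big(2\Delta\sigma_j(b_l,w)+(u,w)\big),&j\le2M,\\ \sigma_jR^lP(j),&j>2M.\end{cases} \tag{3}$$

All coefficients are integers of polynomial length.

*General position.* Regard the determinant of any $n$ of the $a_j$ as an integer polynomial in $T$. Its constant term is, up to sign, a power of $R$ times a Vandermonde determinant. This term is nonzero and has absolute value at most $R^{mn}m^{n^2}<T$. An integer root must divide the constant term, so the chosen $T$ is not a root.

*(i)* Fix $x\ne0$ and put $\|P\|=\max_{j\in\mathbb N_m}|P(j)|>0$. Let $S$ be the set of $l$ for which $x$ satisfies both inequality $2l-1$ and inequality $2l$. Put $\eta=(2\Delta+1)/R$, and call $l\in S$ *regular* if

$$P(2l-1)\ge-\eta\|P\|,\qquad P(2l)\le\eta\|P\|.$$

We first show that at most $K+d$ elements of $S$ are not regular. All $l\in S$ with $l>M$ are regular, so we may assume that $S'=S\cap\mathbb N_M$ has at least $K$ elements. Write $y_l=2\Delta T(b_l,w)$ and $v=T(u,w)$. For $l\in S'$,

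$$R^lP(2l-1)+y_l+v>0,\qquad -R^lP(2l)-y_l+v>0, \tag{4}$$

and therefore

$$|y_l|\le|v|+R^l\|P\|. \tag{5}$$

Let $l_0$ be the $K$th smallest element of $S'$. By hypothesis, $u$ lies in the span of any $K$ of the $b_l$. Using the first $K$ elements of $S'$ and (5), we get $|v|\le\frac12(|v|+R^{l_0}\|P\|)$, that is, $|v|\le R^{l_0}\|P\|$.

For all but at most $d$ of the $l\in S'$ with $l>l_0$, the vector $b_l$ lies in the span of the $b_{l'}$ with $l'\in S'$, $l'<l$. For these $l$, (5) gives $|y_l|\le2\Delta R^{l-1}\|P\|$. Then (4) shows that $l$ is regular.

Next we show that at most $n/2$ elements are regular. Otherwise there are points $j_0<\dots<j_n$ in $\mathbb N_m$ with $(-1)^iP(j_i)\ge-\eta\|P\|$. The $n$th divided difference of $P$ vanishes, so

$$\sum_{i=0}^n\mu_i(-1)^iP(j_i)=0,\qquad \mu_i=\prod_{i'\ne i}|j_i-j_{i'}|^{-1}\in[m^{-n},1].$$

Hence $|P(j_i)|\le nm^n\eta\|P\|$ for every $i$. Lagrange interpolation at $n$ of these points gives $\|P\|\le n^2m^{2n-1}\eta\|P\|<\|P\|$, a contradiction.

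Thus $x$ satisfies at most

$$\lceil m/2\rceil+|S|\le\frac{m+1}2+\frac n2+K+d=(k+n-1)+K+d+1$$

inequalities.

*(ii)* Split $\{2M+1,\dots,m\}$ into $q$ consecutive blocks, possibly empty, of length at most $n-d-2$. For each $i\in\mathbb N_q$, prescribe a sign at every point $j$ of these blocks: $\sigma_j$ in block $i$, and $(-1)^i\operatorname{sign}(i-i_0)$ in block $i_0\ne i$.

This sequence has at most $n-d-1$ sign changes. It is realized by a polynomial $Z_i(s)=\pm\prod(2s-2j-1)$, where the product is over the $j$ after which the sign changes.

Let $x^i$ have first $d$ coordinates $w^i$, and let its remaining coordinates be the coefficients of $m^nZ_i$. The corresponding polynomial is $P_i=W_i+m^ns^dZ_i$, where $|W_i(j)|\le qdm^{d-1}<m^n$ on $\mathbb N_m$. Consequently $P_i(j)$ has the sign of $Z_i(j)$, and $|P_i(j)|\le m^{3n}$.

For $j\le2M$, the second term of (3) at $x^i$ is a nonzero multiple of $T$. It therefore determines the sign of $(a_j,x^i)$.

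So every inequality $j$ has an index $i_0$, equal to $i(l)$ or to the number of its block, such that $(a_j,x^{i_0})>0$ and

$$\operatorname{sign}(a_j,x^i)=\sigma_j(-1)^i\operatorname{sign}(i-i_0)\qquad(i\ne i_0).$$

By (2), exactly $(q+1)/2$ of the $x^i$ satisfy the inequality. □

## CONSTRUCTION OF COVERINGS

We use two known results.

**Theorem 4** ([13]; in this form, [14, Corollary 1.6]). *There are a constant $\kappa>0$ and a polynomial reduction from a 3-CNF formula $\varphi$ of length $N$ to a list of $N^{O(1)}$ constraints, each on $O(\sqrt{\log N})$ variables over an alphabet of size $2^{O(\sqrt{\log N})}$. If $\varphi$ is satisfiable, some assignment satisfies all the constraints. Otherwise every assignment satisfies at most a fraction $N^{-\kappa}$ of them.*

**Theorem 5** [15]. *In time polynomial in $r/\tau$ one can list strings in $\{\pm1\}^r$ so that, for every $\ell$, any $\ell$ positions take any prescribed values in at most a fraction $2^{-\ell}+\tau/2$ of the strings.*

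Let $X$ be the set of all assignments in Theorem 4. A *cell* of a constraint is the indicator function, on $X$, of one assignment to the variables of that constraint. It is *forbidden* if that assignment violates the constraint. Each constraint has $N^{O(1)}$ cells.

For $i=1,2,3$, let $A_i$ be the span of the real functions on $X$ that depend only on the variables of some $i$ constraints. Fix one symbol of the alphabet. Then $A_i$ has a basis of *monomials*, which are products of indicators of the form "a given variable equals a given other symbol." The constant $1$ is a monomial. We have $\dim A_3=N^{O(1)}$, and integer-valued functions have integer coordinates in this basis.

The tensor power $A_i^{\otimes D}$ is a space of functions on $X^D$, with the product basis of monomials. A linear map $\omega$ from $A_3^{\otimes D}$ to a real vector space is *admissible* if it vanishes on every product $h_1\otimes\dots\otimes h_D$ in which some factor is a forbidden cell. For $F\in A_1^{\otimes D}$, define a linear map $F*\omega$ on $A_2^{\otimes D}$ by

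$$(F*\omega)(h)=\omega(Fh).$$

**Theorem 6.** *For every $\lambda>0$ there are an integer $D$ and a polynomial-time constructible list $\mathcal F$ of $\pm1$-valued functions in $A_1^{\otimes D}$ with the following property. Put $d=\max\{N,\,4\dim A_3^{\otimes D}\}$. If $\varphi$ is unsatisfiable, $\omega$ is admissible and $\omega(1)\ne0$, then $F*\omega$ takes any given value for at most a fraction $d^{-\lambda}$ of the $F\in\mathcal F$.*

**Proof.** Call a random element $Y$ *$(\pi,\tau)$-spread* if there is an *exceptional* event $E$ with $\Pr(E)\le\pi$ and $\Pr(Y=y,\ \text{not }E)\le\tau$ for all $y$. Fix an integer $J$, and put $\rho=N^{-\kappa/4}$ and $\tau=\rho^{2^J}$.

We construct random $\pm1$-valued functions $F_i\in A_1^{\otimes D_i}$ for $0\le i\le J$. For unsatisfiable $\varphi$, we show that $F_i*\omega$ is $(\pi_i,\tau_i)$-spread for every admissible $\omega$ with $\omega(1)\neq0$, whatever its target space.

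*The first two functions.* Choose a constraint uniformly. Assign signs $s_e$ to its cells $e$ by a random string from Theorem 5, and put $F=\sum_es_ee$.

Call a cell $e$ *live* if $\omega(eh)\ne0$ for some $h\in A_1$. Since $(F*\omega)(eh)=s_e\,\omega(eh)$, the value $F*\omega$ determines the signs of all live cells of the chosen constraint. Put $\ell=\lceil\log_2(2/\tau)\rceil$. Given a constraint with at least $\ell$ live cells, each value of $F*\omega$ has probability at most $\tau$. Declare the other constraints exceptional.

To count them, give each variable the list of symbols whose indicator $g$ satisfies $\omega(gh)\ne0$ for some $h\in A_1$. Such an indicator is a sum of cells of any constraint containing the variable. Hence the variables of an exceptional constraint have lists of size less than $\ell$.

The cells of a constraint sum to $1$, so one of them, $e$, has $\omega(e)\ne0$. This cell is not forbidden. Taking $h=e$ shows that all its symbols belong to the lists.

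A random assignment from the lists therefore satisfies each exceptional constraint with probability at least $\ell^{-O(\sqrt{\log N})}=N^{-o(1)}$. By Theorem 4, the fraction of exceptional constraints is at most $N^{-\kappa+o(1)}\le\rho^2$. We take both $F_0$ and $F_1$ distributed as $F$, with

$$D_0=D_1=1,\qquad\pi_0=\rho,\quad\pi_1=\rho^2,\qquad\tau_0=\tau_1=\tau.$$

*The recursive step.* Take $f_+,f_-$ distributed as $F_i$ and $g_1,g_2$ distributed as $F_{i-1}$, all independent. Put $c_\pm=(g_1\pm g_2)/2$ and

$$F_{i+1}=f_+\otimes c_++f_-\otimes c_-,\qquad D_{i+1}=D_i+D_{i-1}. \tag{6}$$

At every point one of $c_\pm$ is zero and the other is $\pm1$. Thus $F_{i+1}$ is $\pm1$-valued.

Given $\omega$, define $\bar\omega(h)=\omega(1\otimes h)$. Given also $g_1,g_2$, let $\omega_\pm$ send $f\in A_3^{\otimes D_i}$ to the linear map $h\mapsto\omega(f\otimes c_\pm h)$ on $A_2^{\otimes D_{i-1}}$. The maps $\bar\omega$ and $\omega_\pm$ are admissible, and $\bar\omega(1)\ne0$. With the natural identification,

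$$F_{i+1}*\omega=f_+*\omega_++f_-*\omega_-,\qquad\omega_\pm(1)=c_\pm*\bar\omega. \tag{7}$$

The sum $\omega_+(1)+\omega_-(1)=g_1*\bar\omega$ is nonzero, because its value at $g_1$ is $\omega(1)$. So at most one of $\omega_\pm(1)$ vanishes.

If one of them vanishes, then $g_1*\bar\omega=\pm g_2*\bar\omega$. This has probability at most $\pi_{i-1}^2+4\tau_{i-1}$: either both $g_1$ and $g_2$ are exceptional, or a nonexceptional one produces one of two values determined by the other.

Declare the outcome exceptional if $f_\pm$ is exceptional for $\omega_\pm$ for each sign with $\omega_\pm(1)\ne0$. The probability of this is at most

$$\pi_{i+1}=\pi_i^2+\pi_i(\pi_{i-1}^2+4\tau_{i-1}).$$

In any other outcome, some sign has $\omega_\pm(1)\ne0$ and $f_\pm$ nonexceptional. For each sign, condition on the other three functions and use (7). This shows that we may take $\tau_{i+1}=2\tau_i$.

*Conclusion.* By induction, $\pi_i=O(\rho^{2^i})$ for $i\le J$, with constants depending on $J$, while $D_i\le(5/3)^i$. Put $D=D_J$. Each value of $F_J*\omega$ has probability $O(N^{-\kappa2^J/4})$, whereas $d\le N^{c_0(5/3)^J}$ for an absolute constant $c_0$. For sufficiently large fixed $J$, the probability is at most $d^{-\lambda}$. Let $\mathcal F$ list the polynomially many equiprobable outcomes of $F_J$. □

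We now define vectors for Theorem 3. Identify $w\in\mathbb R^d$ with a quadruple $(\omega_0,\omega_0',\omega_1,\omega_1')$ of real functionals on $A_3^{\otimes D}$, given by their values on monomials. Any spare coordinates are unused. Define $u$ by $(w,u)=\omega_0(1)+\omega_1(1)$.

Let $q\ge3$ be odd. For $p\in\mathbb N_q$, let $p^+$ be its cyclic successor. For $F\in\mathcal F$ put

$$\Phi=p\,\frac{1+F}2+p^+\,\frac{1-F}2 .$$

The *test* $(F,p)$ consists of the following integer linear forms in $w$, for $\nu=0,1$:

- $(-1)^\nu\big(\omega'_\nu(h)-\omega_\nu(\Phi h)\big)$, for each monomial $h$ of $A_2^{\otimes D}$;
- $\omega_\nu(h_1\otimes\dots\otimes h_D)$, for each product with a forbidden cell in one factor and monomials of $A_3$ in the others.

Number these forms $\psi_1,\dots,\psi_\Gamma$ and regard them as vectors. The number $\Gamma$ is polynomial in $N$ and does not depend on $F$, $p$ or $q$. We say that $w$ *passes* the test if all its forms vanish at $w$. For a positive integer $\theta$, put

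$$b(F,p,\theta)=\sum_{i=1}^\Gamma\theta^i\psi_i .$$

If $w$ does not pass $(F,p)$, it is orthogonal to $b(F,p,\theta)$ for at most $\Gamma$ values of $\theta$.

**Theorem 7.**

*(i) If $\varphi$ is satisfiable, every list of vectors $b(F,p,\theta)$ has a $q$-covering.*

*(ii) For each $F$, an active vector passes $(F,p)$ for at most one $p$.*

*(iii) If $\varphi$ is unsatisfiable, then for each $p$ an active vector passes $(F,p)$ for at most a fraction $d^{-\lambda}$ of the $F\in\mathcal F$.*

**Proof.** (i) Let $\xi\in X^D$ consist of $D$ copies of a satisfying assignment. For $\nu\equiv i\pmod 2$, let $w^i$ have $\omega_\nu(h)=h(\xi)$ and $\omega'_\nu(h)=i\,h(\xi)$. Let its other coordinates be zero. Then $w^i\in\{0,\dots,q\}^d$ and $(w^i,u)=1$.

Each form of a test takes at $w^i$ either the value $0$ or the value $(-1)^i(i-\Phi(\xi))$, and the latter occurs for $h=1$. Hence we may take $i(l)=\Phi(\xi)$.

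(ii) Choose $\nu$ with $\omega_\nu(1)\ne0$. One of the functions $h=(1\pm F)/2$ has $\omega_\nu(h)\neq0$. If $w$ passes $(F,p)$, then $\omega'_\nu(h)/\omega_\nu(h)$ equals $p$ for the plus sign and $p^+$ for the minus sign. This determines $p$.

(iii) With the same $\nu$, passing requires that $\omega_\nu$ be admissible and that

$$(p-p^+)\,(F*\omega_\nu)=2\,(1*\omega'_\nu)-(p+p^+)\,(1*\omega_\nu).$$

The right-hand side does not depend on $F$, so Theorem 6 applies. □

## LOWER BOUNDS FOR THE ACCURACY

**Proof of Theorem 2.** Below we choose $\lambda$ and $n$ so that $\delta\ge5d$. Put

$$q=L(t-\delta),\qquad K_0=\lfloor\delta\rfloor-2d,\qquad t_0=t-K_0-d-1 .$$

Then $3\le q\le m$, $K_0\ge3d$ and $t_0\ge1$. Also,

$$m\le q\big(2(t-\delta)+n-1\big)\le q(2t_0+n-d-2). \tag{8}$$

We select $t_0$ functions from $\mathcal F$ and, for each of them and each $p\in\mathbb N_q$, one vector $b(F,p,\theta)$. We require the following of this list.

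(∗) *Every active vector is orthogonal to fewer than $t_0+K_0$ vectors of the list, and to fewer than $K_0$ of them if $\varphi$ is unsatisfiable.*

Given (∗), keep the first $M=\min\{qt_0,\lfloor m/2\rfloor\}$ vectors. By (8), Theorem 3 applies. The excess of the resulting system is at most $t_0+K_0+d+1=t$. If $\varphi$ is satisfiable, then $q_{\min}\le q$ by Theorem 7(i). Otherwise the excess is at most $K_0+d+1\le\delta$. It remains to secure (∗).

*Randomized choice.* Let $n=(5d)^{\lceil1/\varepsilon\rceil}$ and $M_0=qt_0$. Since $M_0\le m^2\le9n^{2C}$, we can fix $\lambda$, depending only on $\varepsilon$ and $C$, so that $d^\lambda\ge6M_0^2$. Draw the $t_0$ functions independently and uniformly. Draw each $\theta$ independently and uniformly from $\mathbb N_\Theta$, where $\Theta=6\Gamma(M_0+1)^{d+1}$.

Consider a set of at most $d$ positions in the list and one further position. Suppose the vectors at the former do not span all the forms of the test at the latter. Then they span its vector with probability at most $\Gamma/\Theta$. By the union bound, with probability at least $5/6$ this happens for no choice of positions.

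In that event, given any $w$, choose a basis among the listed vectors orthogonal to $w$. Every other such vector comes from a test that $w$ passes. So at most $d$ of them come from tests that $w$ does not pass. By Theorem 7(ii), an active $w$ is orthogonal to at most $t_0+d$ listed vectors.

Now let $\varphi$ be unsatisfiable, and suppose that an active vector passes one test for each of $2d$ of the drawn functions. The forms of some $d$ of these tests span the forms of all $2d$, and their span does not contain $u$.

Fix the $d$ spanning tests and an active vector $w'$ orthogonal to their span. Then $w'$ must pass a test for each of the other $d$ functions. These functions are independent of $w'$, so by Theorem 7(iii) this has probability at most $(qd^{-\lambda})^d$. Summing over the positions and the $d$ values of $p$ gives at most

$$t_0^{2d}q^d(qd^{-\lambda})^d=(M_0^2d^{-\lambda})^d\le1/6 .$$

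Outside the two bad events, an active vector is orthogonal to at most $(2d-1)+d<K_0$ listed vectors. Thus (∗) holds with probability at least $2/3$.

*Deterministic choice.* Take $\lambda=5$ and $\Theta=\Gamma d^5$. The number $\Lambda$ of pairs $(F,\theta)\in\mathcal F\times\mathbb N_\Theta$ is at most $d^{c_1}$ for an absolute integer $c_1\ge5$. Put $c=1/c_1$ and $n=d^{c_1}$. Then $\delta=n/d^3$ and $m\le3nd$.

Run cyclically through the pairs $(F,\theta)$ for $t_0$ steps, using the same $\theta$ for all $p$ at each step. Each pair is used at most $t_0/\Lambda+1$ times.

Fix an active $w$. At most $(t_0+\Lambda)qd^{-5}$ listed vectors are orthogonal to $w$ and come from tests it does not pass. At most $t_0$ come from tests it passes, and at most $(t_0+\Lambda)qd^{-5}$ do so if $\varphi$ is unsatisfiable.

We have $t+n\le2\big(2(t-\delta)+n-1\big)$ and $t+n\le m$. The definition of $q$ therefore gives $(t_0+\Lambda)q\le(t+n)q\le4m$. Finally, $8md^{-5}\le24n/d^4<K_0$ for large $d$. This proves (∗). □

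The first consequence concerns the coefficient in the estimate $1+2t/(n-1)$.

**Corollary 1.** *Let $k(n)$ and $t(n)$ be polynomial-time computable, with $n^\varepsilon\le t<k\le n^C$ and $(t+n)^2=o(tk)$. Fix $\gamma\in(0,2)$. Unless NP = RP, no polynomial algorithm has accuracy*

$$1+(2-\gamma)\frac t{n-1}$$

*on all systems (1) with these parameters and excess at most $t$.*

**Proof.** Apply Theorem 2 with $\delta=n^{\varepsilon/2}$. We have

$$\frac{L(\delta)}{L(t-\delta)}\ge\Big(1+\frac{2t}{n-1}\Big)\Big(1-O\Big(\frac\delta n+\frac{t+n}m\Big)\Big)=1+(2-o(1))\frac t{n-1}.$$

The assumed algorithm would return fewer than $L(\delta)$ elements in case (a), which is impossible in case (b). Hence NP ⊆ BPP, which implies NP = RP. □

When the two bounds in Theorem 1 are fixed numbers, the error $\delta$ disappears.

**Corollary 2.** *Fix odd numbers $3\le q<Q$. For a suitable function $t=t(n)$, consider the systems (1) with $m=Q(n-1)$ and excess at most $t$, where $L(t)=q$ and $L(0)=Q$. It is NP-hard, under deterministic reductions, to distinguish those with $q_{\min}=q$ from those with $q_{\min}=Q$. Thus the best polynomial-time accuracy on this class is exactly $Q/q$, unless P = NP.*

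**Proof.** Take $\delta=n^{1-3c}$ and $t=\lceil(m/q-n+1)/2+\delta\rceil$. For large $n$ we have $L(t)=L(t-\delta)=q$ and $L(\delta)=L(0)=Q$. Apply Theorems 1 and 2. □

**Remark.** At the extreme value $t=k-1$, with $k\ge n$, case (a) of Theorem 2 gives $q_{\min}\le3$. So if the excess is unrestricted, $m/n\to\infty$ and $m\le n^C$, the optimal accuracy is $(1+o(1))\,m/(3n)$ unless NP = RP. It is attained by a consistency test followed by the algorithm of [1].

All the results also apply to affine separating committees. Choose a rational $x^0$ with all $(a_j,x^0)\ne0$, and label the point $a_j/(a_j,x^0)$ by the sign of $(a_j,x^0)$. This gives an equivalent sample in general position in an affine space of dimension $n-1$.

## CONCLUSIONS

For systems in general position with polynomially many inequalities and excess bound $t\ge n^\varepsilon$, the accuracy estimate of [1] is the approximation threshold of the problem, up to an error of $n^\varepsilon$ in $t$, unless NP = RP. When its lower and upper bounds are fixed numbers $3\le q<Q$, no polynomial algorithm can be guaranteed to save even one element unless P = NP.

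The proof does not cover bounded excess, such as $t=1$, or fixed dimension. For $k>n^{1+c}$ our reduction is randomized, and we leave its derandomization open.

## REFERENCES

1. Khachai, M.Yu., On Approximate Algorithm for Minimal Committee of a System of Linear Inequalities, *Pattern Recognit. Image Anal.*, 2003, vol. 13.
2. Mazurov, Vl.D., On Construction of a Committee of a System of Convex Inequalities, *Kibernetika*, 1967, no. 2, pp. 56–59.
3. Gale, D., Neighboring Vertices on a Convex Polyhedron, in *Linear Inequalities and Related Systems*, Princeton, 1956, pp. 255–263.
4. Khachay, M.Yu., On the Computational Complexity of the Minimum Committee Problem, *J. Math. Model. Algorithms*, 2007, vol. 6.
5. Khachay, M. and Poberii, M., Complexity and Approximability of Committee Polyhedral Separability of Sets in General Position, *Informatica*, 2009, vol. 20, no. 2, pp. 217–234.
6. Khachay, M., Committee Polyhedral Separability: Complexity and Polynomial Approximation, *Machine Learning*, 2015, vol. 101.
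7. Khot, S. and Saket, R., On the Hardness of Learning Intersections of Two Halfspaces, *J. Comput. System Sci.*, 2011, vol. 77.
8. Baum, E.B., On the Capabilities of Multilayer Perceptrons, *J. Complexity*, 1988, vol. 4.
9. Dinur, I., Kindler, G., Raz, R., and Safra, S., Approximating CVP to within Almost-Polynomial Factors Is NP-Hard, *Combinatorica*, 2003, vol. 23.
10. Clauser, J.F., Horne, M.A., Shimony, A., and Holt, R.A., Proposed Experiment to Test Local Hidden-Variable Theories, *Phys. Rev. Lett.*, 1969, vol. 23.
11. Nisan, N. and Wigderson, A., On Rank vs. Communication Complexity, *Combinatorica*, 1995, vol. 15.
12. Ambainis, A., Polynomial Degree vs. Quantum Query Complexity, *J. Comput. System Sci.*, 2006, vol. 72.
13. Dinur, I., Fischer, E., Kindler, G., Raz, R., and Safra, S., PCP Characterizations of NP: Toward a Polynomially-Small Error-Probability, *Comput. Complexity*, 2011, vol. 20.
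14. Dinur, I., Harsha, P., and Kindler, G., Polynomially Low Error PCPs with polyloglog n Queries via Modular Composition, *Proc. 47th ACM STOC*, 2015; arXiv:1505.06362.
15. Naor, J. and Naor, M., Small-Bias Probability Spaces: Efficient Constructions and Applications, *SIAM J. Comput.*, 1993, vol. 22.
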